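# Tensor Completion Guarantees via Unbiased Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kudva, Dai, Aswani and Chen showed that least squares over the convex hull of rank-1 sign tensors attains the information-theoretic rate at bounded rank, and that it can be solved at a linear rate with an integer optimization oracle. Their proof invokes the optimality theorem for convex aggregation, which rests on Talagrand's inequality. It also invokes the convergence theorem for Blended Conditional Gradients, which rests on the pyramidal width. We prove the full result without these tools. The statistical bound follows from Markov's inequality for one finite sum, together with unbiased rounding. The convergence bound follows from writing the error as a shortest nonnegative combination of differences of vertices.

## 1 Introduction

Let $\psi$ be a real tensor of order $p$, with entries $\psi_x$ indexed by $x\in\mathcal R=[r_1]\times\cdots\times[r_p]$, where $[r]=\{1,\dots,r\}$. It has $\pi=\prod_j r_j$ entries, whereas a rank-1 tensor is described by $\rho=\sum_j r_j$ numbers. Tensor completion asks for an estimate of a low-rank tensor from noisy samples of its entries. Ideally, the number of samples scales with $\rho$ rather than $\pi$.

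Chen et al. [8] achieve this scaling with a convex program, which they solve by repeated integer linear optimization. This paper gives a short, self-contained proof of their guarantees for the same estimator and the same algorithm.

### 1.1 Related Work

The method of [8] extends that of Bugg et al. [6] for nonnegative tensors. Its norm is the atomic M-norm of Ghadermarzy et al. [9], who obtained the rate $\sqrt{\rho/n}$ from $n$ samples using Rademacher complexity. The bound in [8] says more than a global Rademacher argument gives. Its confidence term is $\log(1/\delta)/n$, and its rate is of order $1/n$ for large $n$, with no logarithmic loss.

That bound is an instance of a theorem of Lecué [13]. His proof uses Talagrand's inequality, symmetrization, contraction, peeling, and Maurey's sampling argument [17] applied to a family of segments. Offset Rademacher complexities [15] give another route to such bounds. Their exponential-tail form requires an exponential Efron–Stein inequality [11].

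The algorithm in [8] is Blended Conditional Gradients (BCG) [4]. Its analysis uses a geometric inequality of Lacoste-Julien and Jaggi [12], proved through the pyramidal width. Beck and Shtern [3] and Peña and Rodríguez [16] give alternatives based on the facets and faces of the polytope.

### 1.2 Contribution

We obtain both statistical regimes, and the confidence term, from a single inequality about finite grids (Proposition 3). Its proof uses only independence, Markov's inequality, and the estimate $e^t\le 1+t+t^2$ for $|t|\le1$. For the algorithm, we prove the required geometric inequality by a few lines of linear algebra (Proposition 6).

The resulting statements are slightly stronger than those of [8]. The statistical constants are explicit, and the bound also covers approximate minimizers, which are what BCG returns. We do not revisit the NP-hardness results of [8], which play no role in these guarantees.

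Section 2 states the theorem. Section 3 collects two facts about the norm, and Section 4 bounds its stochastic complexity. Section 5 completes the proof.

### 1.3 Going from Empirical Processes to Rounding

Suppose $g$ and $g'$ are independent random tensors with mean $\psi$. Then $(y-\psi_x)^2$ is exactly the mean of $(y-g_x)(y-g'_x)$. If $g$ and $g'$ lie in a finite grid, a deviation bound for pairs of grid points therefore passes to every feasible $\psi$ by averaging. No discretization error has to be controlled on the sample. Weighting grid points by their distance from the best predictor then removes the logarithm that a plain union bound would lose.

These ingredients have precedents. Maurey's argument was applied to learning convex hulls by Lee et al. [14]. Averaging over independent pairs appears in Audibert's PAC-Bayesian analysis of mixtures [1]. The weights are a discrete form of Catoni's localized priors [7]; see [2] for least squares. Our contribution is to combine these ideas with an entrywise grid, which yields the whole bound for the unmodified least squares estimator.

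On the algorithmic side, Proposition 6 uses the Carathéodory argument familiar from proofs of Hoffman's error bound [10]. The counting by phases in Proposition 7 follows [4, 5].

## 2 Preliminaries

For $\lambda>0$, define
$$
\mathcal S_\lambda=\big\{\lambda\,\theta^{(1)}\otimes\cdots\otimes\theta^{(p)}:\ \theta^{(j)}\in\{-1,1\}^{r_j}\big\},\qquad \mathcal C_\lambda=\operatorname{conv}(\mathcal S_\lambda),
$$
and let $\|\psi\|_\pm=\inf\{\lambda>0:\psi\in\mathcal C_\lambda\}$. We have $|\mathcal S_\lambda|\le2^\rho$, and every $\psi\in\mathcal C_\lambda$ satisfies $\|\psi\|_{\max}:=\max_x|\psi_x|\le\lambda$. A tensor $\psi$ of rank $k$ is *regular* if it is a sum of $k$ rank-1 tensors, each of max-norm at most $\|\psi\|_{\max}$. This is Assumption 1 of [8].

The observations $(x\langle i\rangle,y\langle i\rangle)$, $i\in[n]$, are independent copies of a pair $(x,y)$ with an arbitrary distribution on $\mathcal R\times[-b,b]$. Put $B=\max(b,\lambda)$ and
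$$
L(\psi)=\mathbb E(y-\psi_x)^2,\qquad L_n(\psi)=\frac1n\sum_{i=1}^n\big(y\langle i\rangle-\psi_{x\langle i\rangle}\big)^2 .
$$
Let $\psi^*$ and $\widehat\psi$ minimize $L$ and $L_n$ over $\mathcal C_\lambda$, with minimum values $L^*$ and $L_n^*$. The estimator is $\widehat\psi$, and its rate is expressed through
$$
\zeta_n=\begin{cases}2^\rho/n,&2^\rho\le\sqrt n,\\[2pt] \sqrt{\frac1n\log\big(e2^\rho/\sqrt n\big)},&2^\rho>\sqrt n.\end{cases}
$$

A *weak separation oracle* of accuracy $K\ge1$ receives a tensor $c$, a point $\psi\in\mathcal C_\lambda$ and a number $\Phi>0$. It either returns $v\in\mathcal S_\lambda$ with $\langle c,\psi-v\rangle\ge\Phi/K$, or answers **false**. The latter answer certifies that $\langle c,\psi-\varphi\rangle\le\Phi$ for all $\varphi\in\mathcal C_\lambda$.

The main result of [8] consists of its Proposition 7, Corollary 2 and Proposition 9, which we state together.

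**Theorem.** *There is an absolute constant $c_0$ such that the following hold for every $\delta\in(0,1)$.*

**(a)** *With probability at least $1-\delta$,*
$$L(\widehat\psi)\le L^*+c_0B^2\max\big[\zeta_n,\ \log(1/\delta)/n\big].$$

**(b)** *Let $\psi^0$ be regular of rank $k$, with $\|\psi^0\|_{\max}\le\mu$ and $|y-\psi^0_x|\le\nu$ almost surely. Then $\|\psi^0\|_\pm\le k\mu$. If $\|\psi^0\|_\pm\le\lambda\le k\mu$, then with probability at least $1-\delta$,*
$$L(\widehat\psi)\le\nu^2+c_0(k\mu+\nu)^2\max\big[\zeta_n,\ \log(1/\delta)/n\big].$$

**(c)** *For any data, BCG finds $\psi\in\mathcal C_\lambda$ with $L_n(\psi)\le L_n^*+\varepsilon$ in $O(\log(1/\varepsilon))$ oracle calls as $\varepsilon\to0$. Each call can be answered by one integer linear program.*

In [8] the probability is $1-4\delta$, and the choice of $\lambda$ in (b) is implicit. The constant in (c) depends on the instance, as it does there.

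## 3 Gauge Norm and Its Vertices

We first relate the norm to rank. This is the simplest use of rounding in the paper.

**Proposition 1.** *A sum of $k$ rank-1 tensors, each of max-norm at most $\mu$, lies in $\mathcal C_{k\mu}$. The function $\|\cdot\|_\pm$ is a norm whose closed ball of radius $\lambda$ is $\mathcal C_\lambda$.*

*Proof.* The max-norm of a tensor product is the product of the max-norms. So a rank-1 tensor of max-norm at most 1 has factors with entries in $[-1,1]$. Replace these entries by independent random signs with the same means. The result lies in $\mathcal S_1$, and its mean is the original tensor, which therefore lies in $\mathcal C_1$. Scaling and convexity give the first claim.

In particular, $\mathcal C_1$ contains every coordinate tensor and its negative. It is thus a symmetric polytope with $0$ in its interior, which gives the second claim. ∎

Next we verify the integer formulation of [8].

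**Proposition 2.** *A linear function can be maximized over $\mathcal S_\lambda$, and hence an oracle call can be answered, by one integer linear program.*

*Proof.* Write each entry of each $\theta^{(j)}$ as $2\sigma-1$ with $\sigma$ binary. For each index $x$ in the support of the objective, introduce real variables $z_{x,j}$ with $z_{x,p}=\theta^{(p)}_{x_p}$ and
$$
\big|z_{x,j}-\theta^{(j)}_{x_j}\big|\le1-z_{x,j+1},\qquad \big|z_{x,j}+\theta^{(j)}_{x_j}\big|\le1+z_{x,j+1}\qquad(j<p).
$$
These are four linear inequalities. When $z_{x,j+1}=\pm1$, their only solution is $z_{x,j}=\theta^{(j)}_{x_j}z_{x,j+1}$. By induction, $\lambda z_{x,1}$ is the entry $v_x$ of the tensor $v\in\mathcal S_\lambda$ defined by $\theta$.

To answer a call, maximize $\langle c,\psi-v\rangle$. Return the maximizer if its value is at least $\Phi/K$, and **false** otherwise. ∎

## 4 Stochastic Complexity of the Norm

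In this section we assume $B=1$. Write $q_x$ for the probability of the index $x$, and let $\|h\|^2=\sum_xq_xh_x^2$. For $\psi\in\mathcal C_\lambda$, the difference $L(\psi)-L^*$ equals $\|\psi-\psi^*\|^2$ plus the derivative of $L$ at $\psi^*$ in the direction $\psi-\psi^*$. That derivative is nonnegative because $\mathcal C_\lambda$ is convex, so
$$
\|\psi-\psi^*\|^2\le L(\psi)-L^*.\tag{1}
$$

Call a finite set $\mathcal G\subset[-1,1]^{\mathcal R}$ a *grid of variance $V$* if every $\psi\in\mathcal C_\lambda$ is the mean of a random $g\in\mathcal G$ with $\mathbb E_g\|g-\psi\|^2\le V$. We call $g$ a *rounding* of $\psi$. The *weight* of the grid is
$$
Z=\sum_{g\in\mathcal G}\exp\big(-n\|g-\psi^*\|^2/512\big).
$$
A grid may depend on the distribution of $(x,y)$, but not on the sample. It need not lie in $\mathcal C_\lambda$.

**Proposition 3 (Rounding inequality).** *Fix a grid of variance $V$ and weight $Z$. With probability at least $1-\delta$, every $\psi\in\mathcal C_\lambda$ satisfies*
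$$
L(\psi)-L^*\le2\big(L_n(\psi)-L_n^*\big)+V+\frac{128}{n}\log\frac{Z^2}{\delta}.
$$

*Proof.* For a pair $g,g'\in\mathcal G$, put $D=\|g-\psi^*\|^2+\|g'-\psi^*\|^2$ and
$$
\begin{aligned}
f(x,y)&=(y-g_x)(y-g'_x)-(y-\psi^*_x)^2\\
&=(\psi^*_x-g_x)(y-g'_x)+(\psi^*_x-g'_x)(y-\psi^*_x).
\end{aligned}
$$
Each factor in the second line has absolute value at most 2, so $|f|\le8$ and $\mathbb Ef^2\le8D$. Let
$$W=\mathbb Ef-\frac1n\sum_{i=1}^nf(x\langle i\rangle,y\langle i\rangle).$$
The variable $t=(\mathbb Ef-f)/64$ has mean zero and satisfies $|t|\le1$ and $\mathbb Et^2\le D/512$. From $e^t\le1+t+t^2$ and independence, we get $\mathbb Ee^{nW/64}\le e^{nD/512}$. Summing over pairs,
$$
\mathbb E\sum_{g,g'}e^{nW/64-nD/256}\le\sum_{g,g'}e^{-nD/512}=Z^2 .
$$
By Markov's inequality, with probability at least $1-\delta$ the sum on the left is at most $Z^2/\delta$. The same is then true of each of its terms, that is,
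$$
W\le\frac D4+\frac{64}{n}\log\frac{Z^2}{\delta}\qquad\text{for all }g,g'\in\mathcal G.\tag{2}
$$

Fix a sample for which (2) holds, and let $\psi\in\mathcal C_\lambda$. Average (2) over two independent roundings $g,g'$ of $\psi$. At every point $(x,y)$, the average of $f$ is $(y-\psi_x)^2-(y-\psi^*_x)^2$. The average of $D$ is at most $2\|\psi-\psi^*\|^2+2V$. Using (1), we obtain
$$
\big(L(\psi)-L^*\big)-\big(L_n(\psi)-L_n(\psi^*)\big)\le\frac{L(\psi)-L^*}2+\frac V2+\frac{64}{n}\log\frac{Z^2}{\delta}.
$$
Rearrange and use $L_n(\psi^*)\ge L_n^*$. ∎

We apply this inequality to two grids.

**Proposition 4 (Stochastic complexity).** *With probability at least $1-\delta$, every $\psi\in\mathcal C_\lambda$ satisfies*
$$
L(\psi)-L^*\le2\big(L_n(\psi)-L_n^*\big)+500\min\Big[\sqrt{\frac\rho n},\ \frac\pi n\Big]+\frac{128\log(1/\delta)}{n}.
$$

*Proof.* For each term of the minimum, we give a grid for which $V+(256/n)\log Z$ is at most 500 times that term. It then suffices to apply Proposition 3 to the grid for the smaller term.

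*Sampling vertices.* We may assume $\rho\le n$, since otherwise the bound with $\sqrt{\rho/n}$ follows from $L\le4$. Let $m=\lceil\sqrt{n/\rho}\,\rceil\le2\sqrt{n/\rho}$, and let $\mathcal G$ consist of all averages of $m$ elements of $\mathcal S_\lambda$, with repetition allowed. Any $\psi\in\mathcal C_\lambda$ is the mean of a distribution on $\mathcal S_\lambda$, and we round it to the average of $m$ independent draws. This gives $V=1/m$ and $Z\le|\mathcal G|\le2^{\rho m}$. Hence
$$V+\frac{256}n\log Z\le(1+512\log2)\sqrt{\frac\rho n}\le500\sqrt{\frac\rho n}.$$

*Rounding entries.* If $q_x>0$, put $s_x=\sqrt{512/(nq_x)}$ and
$$T_x=\{-1,1\}\cup\big((\psi^*_x+s_x\mathbb Z)\cap[-1,1]\big).$$
If $q_x=0$, put $T_x=\{-1,1\}$. Let $\mathcal G=\prod_xT_x$. Round each $\psi_x$ at random to one of its two neighbors in $T_x$, preserving its mean. When $q_x>0$, these neighbors are at most $s_x$ apart, so the entry contributes at most $q_xs_x^2/4=128/n$ to $\mathbb E_g\|g-\psi\|^2$. We may therefore take $V=128\pi/n$. The weight factors over entries:
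$$
Z=\prod_x\sum_{t\in T_x}e^{-nq_x(t-\psi^*_x)^2/512}\le\Big(2+\sum_{j\in\mathbb Z}e^{-j^2}\Big)^{\pi}\le4^\pi .
$$
Hence $V+(256/n)\log Z\le(128+256\log4)\,\pi/n\le500\,\pi/n$. ∎

## 5 Guarantees for Tensor Completion

### 5.1 Statistical Analysis

We now allow any $B$, and compare the rate in Proposition 4 with $\zeta_n$.

**Proposition 5.** *With probability at least $1-\delta$, every $\psi\in\mathcal C_\lambda$ satisfies*
$$
L(\psi)-L^*\le2\big(L_n(\psi)-L_n^*\big)+B^2\Big(1500\,\zeta_n+\frac{128\log(1/\delta)}n\Big).
$$

*Proof.* Divide $y$ and all tensors by $B$, and apply Proposition 4. It remains to check that $\min[\sqrt{\rho/n},\pi/n]\le3\zeta_n$. Since $r^3\le4^r$ for all positive integers $r$, we have $\pi\le2^{2\rho/3}$.

If $\pi\le\sqrt n$, then $\pi/n\le\min[2^\rho/n,\ 1/\sqrt n]\le\zeta_n$. If $\pi>\sqrt n$, then $2^\rho/\sqrt n>2^{\rho/3}$, and so $\zeta_n^2\ge\rho\log2/(3n)\ge\rho/(9n)$. ∎

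**Corollary 1.** *Parts (a) and (b) of the Theorem hold with $c_0=1628$.*

*Proof.* For (a), take $\psi=\widehat\psi$. For (b), Proposition 1 gives $\|\psi^0\|_\pm\le k\mu$, and the choice of $\lambda$ gives $\psi^0\in\mathcal C_\lambda$. Thus $L^*\le L(\psi^0)\le\nu^2$. Now apply (a) with $b=B=k\mu+\nu$. ∎

*Remark 1.* If in (b) we also have $\mathbb E(y\mid x)=\psi^0_x$, then $L(\widehat\psi)-L^*=\|\widehat\psi-\psi^0\|^2$. The estimation error therefore obeys the same bound without the term $\nu^2$.

### 5.2 Convergence of the Algorithm

Fix the data. Let $U$ be the set of observed indices, and write $\|h\|_n^2=\frac1n\sum_ih_{x\langle i\rangle}^2$. The gradient $c=\nabla L_n(\psi)$ vanishes outside $U$, and
$$
L_n(\psi+h)=L_n(\psi)+\langle c,h\rangle+\|h\|_n^2.\tag{3}
$$
Any two points of $\mathcal C_\lambda$ are at most $2\lambda$ apart in $\|\cdot\|_n$. Only coordinates in $U$ matter below, so the argument applies equally when BCG is run on the projection onto $U$, as in [8].

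**Proposition 6.** *There is a finite $\kappa$, depending only on the observed indices, with the following property. If $A\subseteq\mathcal S_\lambda$, $\psi\in\operatorname{conv}(A)$, $\varphi\in\mathcal C_\lambda$, and $c$ vanishes outside $U$, then*
$$
\langle c,\psi-\varphi\rangle\le\frac\kappa\lambda\,\|\psi-\varphi\|_n\max_{u\in A,\ v\in\mathcal S_\lambda}\langle c,u-v\rangle .
$$

*Proof.* Scale to $\lambda=1$ and discard the coordinates outside $U$, so that $\|\cdot\|_n$ is a norm. The vector $\psi-\varphi$ is a convex combination of differences $u-v$ with $u\in A$ and $v\in\mathcal S_1$. Write it as a nonnegative combination $\sum_j\alpha_jd_j$ of as few such differences as possible. The $d_j$ are linearly independent. Otherwise we could subtract a multiple of a linear dependence until one coefficient reached zero.

On the span of a linearly independent family, the sum of the coefficients is a linear functional. There are finitely many such families in $\mathcal S_1-\mathcal S_1$, so we may let $\kappa$ be the largest norm of these functionals. Then $\sum_j\alpha_j\le\kappa\|\psi-\varphi\|_n$. The claim follows because the maximum in the statement is nonnegative and bounds each $\langle c,d_j\rangle$. ∎

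We now recall BCG [4]. It maintains a set $A\subseteq\mathcal S_\lambda$, a point $\psi\in\operatorname{conv}(A)$, and a number $\Phi$. It starts at any $\psi\in\mathcal S_\lambda$, with $A=\{\psi\}$ and
$$\Phi=\tfrac12\max_{v\in\mathcal S_\lambda}\langle\nabla L_n(\psi),\psi-v\rangle\le2\lambda(b+\lambda)\le4B^2 .$$
Computing this value takes one integer program. While $2\Phi>\varepsilon$, it sets $c=\nabla L_n(\psi)$ and proceeds as follows.

1. If $\max_{u,v\in A}\langle c,u-v\rangle\ge\Phi$, take a local step.
2. Otherwise, call the oracle with $(c,\psi,\Phi)$.
   - If it returns $v$, move $\psi$ to a minimizer of $L_n$ on the segment $[\psi,v]$. Replace $A$ by a subset of $A\cup\{v\}$ whose convex hull contains the new point.
   - If it answers **false**, halve $\Phi$.

A *local step* moves $\psi$ within $\operatorname{conv}(A)$ without increasing $L_n$ or adding to $A$. It must either remove an element of $A$ or lower $L_n$ by at least $\tau\Phi^2$, for a fixed $\tau>0$. The simplex descent oracle of [4] has this property by definition.

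Such steps exist. For example, as in [18], take the pair $u,v$ that attains the maximum in step 1. Shift weight $\min[w_u,\Phi/(8\lambda^2)]$ from $u$ to $v$, where $w_u$ is the weight of $u$ in $\psi$, and remove $u$ if its weight is then zero. By (3), this is a local step with $\tau=1/(16\lambda^2)$.

**Proposition 7.** *Let $0<\varepsilon\le B^2$ and $J=\lceil\log_2(8B^2/\varepsilon)\rceil$. BCG stops at a point with $L_n(\psi)\le L_n^*+\varepsilon$ after at most*
$$
5KJ+64K^2\min\big[\kappa^2J,\ 2\lambda^2/\varepsilon\big]
$$
*oracle calls. With Proposition 2, this proves part (c) of the Theorem.*

*Proof.* Whenever $\Phi$ has just been assigned a value, we have
$$
\langle c,\psi-v\rangle\le2\Phi\quad(v\in\mathcal S_\lambda),\qquad\langle c,u-\psi\rangle\le2\Phi\quad(u\in A).
$$
Initially this holds by construction. After a halving, the first inequality is the oracle's certificate, and the second holds because the test in step 1 failed. Adding them shows that the maximum in Proposition 6 is at most $4\Phi$. With $d=\|\psi-\widehat\psi\|_n$, identity (3) gives
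$$
L_n(\psi)-L_n^*=\langle c,\psi-\widehat\psi\rangle-d^2\le\min\Big[2\Phi,\ \frac{4\kappa\Phi d}\lambda-d^2\Big]\le\min\Big[2\Phi,\ \frac{4\kappa^2\Phi^2}{\lambda^2}\Big].\tag{4}
$$
In particular, the output has the stated accuracy.

Call the iterations that share a value of $\Phi$ a *phase*. There are at most $J$ phases. Suppose the oracle returns $v$, and put $\gamma=\min[1,\Phi/(8K\lambda^2)]$. By (3) with $h=\gamma(v-\psi)$, the line search lowers $L_n$ by at least
$$
\frac{\gamma\Phi}K-4\lambda^2\gamma^2\ge\frac{\gamma\Phi}{2K}=\min\Big[\frac\Phi{2K},\ \frac{\Phi^2}{16K^2\lambda^2}\Big].
$$
Since $L_n$ never increases, (4) bounds the total decrease in a phase. Including its final **false**, a phase therefore makes at most
$$1+4K+K^2\min\big[64\kappa^2,\ 32\lambda^2/\Phi\big]$$
calls. The values of $\Phi$ in successive phases halve and all exceed $\varepsilon/2$, so their reciprocals sum to less than $4/\varepsilon$. Summing over phases gives the stated count.

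Finally, the local steps that remove an element are no more numerous than the vertices returned. By (4), each phase has at most $4\kappa^2/(\tau\lambda^2)$ other local steps. So the algorithm stops, and its total number of iterations is also $O(J)$. ∎

*Remark 2.* The constant $\kappa$ may be large, but it is not needed to reach statistical accuracy. Suppose $\rho\le n$ and take $\varepsilon=B^2\sqrt{\rho/n}$. Then BCG makes $O(K^2\sqrt{n/\rho})$ oracle calls. By Proposition 4, with probability at least $1-\delta$ its output has excess risk $O\big(B^2(\sqrt{\rho/n}+\log(1/\delta)/n)\big)$. Both implied constants are absolute.

## 6 Conclusion

The guarantees of [8] follow from one deviation inequality on a finite grid and one fact about linearly independent differences of vertices. The statistical argument uses the tensor structure only through the counts $|\mathcal S_\lambda|\le2^\rho$ and $\pi\le2^{2\rho/3}$. Because the entrywise grid relies on the finite index set, we do not claim a new proof of Lecué's theorem for arbitrary dictionaries.
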